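\documentclass[aps,pra,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\data}{\texttt{data}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Optimal quantum tomography in high dimensions: estimators and exact limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the largest average fidelity that any estimator can extract from tomographic data, in the limit of large dimension $d$. The result holds for any number of copies, any 2-design measurement, and any unitarily invariant prior on states with eigenvalues $O(1/d)$. One estimator attains the optimum for all these priors at once, and it costs little more than a matrix diagonalization. The Bayesian mean is not optimal, even for the Hilbert--Schmidt prior, although for that prior it becomes optimal at high precision. With $\alpha d^3$ copies and large $\alpha$ its infidelity is asymptotic to $\log\alpha/(3\pi\alpha)$, and no non-adaptive single-copy scheme does better. For the Bures prior the best rate is $\alpha^{-4/5}$.
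\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Quantum state tomography turns measurement outcomes into a density matrix. The result is usually judged by its \emph{fidelity} with the true state. On the state space $\mathcal S=\{\sigma\in L(\mathbb C^d):\sigma\ge0,\ \Tr\,\sigma=1\}$ this is \cite{Jozsa}
\begin{equation}
F(\rho,\sigma)=\Big[\Tr\sqrt{\sqrt\rho\,\sigma\sqrt\rho}\Big]^2 .
\end{equation}
Suppose that $\rho$ is drawn from a prior and that $n$ copies of it are measured one at a time. An \emph{estimator} assigns a state $\sigma(\data)$ to each record of outcomes. The best estimator solves
\begin{equation}\label{eq:problem}
\begin{aligned}
&\text{maximize} && f(\sigma)=\E_{\rho,\data}\big[F(\rho,\sigma(\data))\big]\\
&\text{subject to} && \sigma(\data)\in\mathcal S .
\end{aligned}
\end{equation}
We write $f^\star$ for the optimal value.

Kueng and Ferrie \cite{KF} solved this problem for priors on pure states. For mixed states they bounded $f^\star$ from above by means of the super-fidelity. They also simulated the uniform POVM on two and three qubits, with Hilbert--Schmidt, arcsine and Bures priors, and found that the Bayesian mean \cite{BK} came close to their bound. Three questions remain. What is $f^\star$? Which estimator attains it? Does the mean lose anything?

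Their methods say little about these questions in large systems. The posterior lives in $d^2-1$ dimensions, which is a serious obstacle to particle approximations. Moreover, if all states in the prior have eigenvalues at most $K/d$, the super-fidelity bound is at least $1-K/d$, even when there are no data. Here we answer all three questions for such priors in the limit $d\to\infty$.

\section{Summary of Results}\label{sec:results}

We show that no estimator can improve on the eigenvectors found by linear inversion. Only the eigenvalues have to be corrected, and the best correction is described by free probability. This gives the value of \eqref{eq:problem}, an estimator that attains it, and the exact performance of the mean.

For a single qubit, the optimal estimator was given by Bagan \emph{et al.} \cite{Bagan06}. For finite ensembles, Afham, Kueng and Ferrie \cite{AKF} give algorithms that maximize the average root fidelity. In high dimensions, the worst-case number of non-adaptive single-copy measurements needed for infidelity $\epsilon$ is $\Theta(d^3/\epsilon^2)$ \cite{Haah,GKKT,Chen}. Such bounds do not determine $f^\star$ or single out an estimator. Truncating the eigenvalues of the linear inversion estimate is an established technique \cite{Smolin,Butucea,GKKT}, and its error has been analyzed with the semicircle law \cite{Acharya}.

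The closest precedents are outside quantum information. Nonlinear eigenvalue shrinkage was developed for covariance matrices and for matrices in Gaussian noise \cite{LP,Bun,Maillard}, and the function $\xi$ in \eqref{eq:xi} is the one found in \cite{Bun}. Xu \emph{et al.} \cite{Xu} reduce classical matrix sensing to Gaussian denoising and obtain the optimal mean squared error. Squared error can be read off from the mutual information, but fidelity cannot. Our main technical step, Lemma~\ref{lem:block}, converts an information estimate into an approximate symmetry of the whole posterior.

\subsection{The optimal average fidelity}

Write $\tau=\frac1d\Tr$. We consider POVMs $\{M\,\lambda(\dd M)\}$, where $\lambda$ is a probability measure and each $M$ is $d/r$ times a projector of a fixed rank $r\le d/2$. We call the POVM \emph{tight} (compare \cite{Scott}) if the projectors form a 2-design:
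\begin{equation}\label{eq:tight}
\int (M-\id)\,\tau(MA)\,\lambda(\dd M)=\kappa A\quad\text{for traceless }A,\qquad \kappa=\frac{d/r-1}{d^2-1}.
\end{equation}
Examples with $r=1$ are the uniform POVM, SIC POVMs, a random basis from a complete set of mutually unbiased bases, and a random Clifford basis. Measuring a random non-identity Pauli observable is an example with $r=d/2$. Given outcomes $M_1,\dots,M_n$, put
\begin{equation}
Y=\id+\frac1{n\kappa}\sum_{k=1}^n(M_k-\id),\qquad \alpha=\frac{n\kappa}{d^2}.
\end{equation}
The matrix $Y/d$ is the linear inversion estimate. The parameter $\alpha$ measures the amount of data. It is about $n/d^3$ for rank-one measurements and $n/d^4$ for Pauli observables.

Fix $K\ge1$ and let $\mathcal S_K=\{\rho\in\mathcal S:\rho\le K\id/d\}$. For $\rho\in\mathcal S_K$, let $\mu_\rho$ be the empirical distribution of the eigenvalues of $d\rho$. It belongs to the compact set $\mathcal M_K$ of probability measures on $[0,K]$ with mean one.

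Given $\mu\in\mathcal M_K$ and $\alpha>0$, take a von Neumann algebra with normalized trace $\tau$ that contains an element $x$ of law $\mu$ and a standard semicircular element $s$ free from $x$. One may picture $x$ as a very large matrix and $s$ as an independent GUE matrix \cite{AGZ}. Define
\begin{equation}\label{eq:Phi}
y=x+\frac{s}{\sqrt\alpha},\qquad
V(\mu,\alpha,g)=\frac{\big[\tau\sqrt{\sqrt x\,g(y)\sqrt x}\,\big]^2}{\tau(g(y))},\qquad
\Phi(\mu,\alpha)=\sup_g V(\mu,\alpha,g).
\end{equation}
The supremum is over bounded measurable $g:\mathbb R\to[0,\infty)$ with $g(y)\neq0$.

\begin{theorem}\label{thm:value}
For every $K$ and $\epsilon>0$ there is a $d_0$ with the following property. For every $d\ge d_0$, every $n\ge1$, every tight measurement and every unitarily invariant prior on $\mathcal S_K$,
\begin{equation}
\big|f^\star-\E_\rho[\Phi(\mu_\rho,\alpha)]\big|\le\epsilon .
\end{equation}
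\end{theorem}

Thus the optimization over all estimators reduces to an optimization over one function of one real variable, and the measurement enters only through $\alpha$. The proof first replaces the posterior, at a small cost in relative entropy, by a distribution that depends only on $Y$. It then shows that the posterior is almost invariant under rotations among eigenvectors of $Y$ with nearby eigenvalues. By concavity of the fidelity, any estimator can be averaged over these rotations.

\subsection{An optimal estimator that needs no prior}

Fix $a\in(0,1)$ and $L\ge1$, and let $\mathcal G_L$ be the set of $L$-Lipschitz functions $\mathbb R\to[1/L,L]$. We define an estimator $\sigma^\sharp$. If $\alpha<a$, it is $\id/d$. If $\alpha>1/a$, it is the normalized positive part of $Y$. Otherwise:
\begin{enumerate}
\item Diagonalize $Y$.
\item Choose $\hat\mu\in\mathcal M_K$ for which the law of $y$ is closest, in L\'evy distance, to the eigenvalue distribution of $Y$.
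\item Choose $\hat g\in\mathcal G_L$ that maximizes $V(\hat\mu,\alpha,\cdot)$, and call the maximum $\hat\Phi$.
\item Output $\sigma^\sharp=\hat g(Y)/\Tr\,\hat g(Y)$.
\end{enumerate}

\begin{theorem}\label{thm:estimator}
For every $K$ and $\epsilon>0$ there are $a\le\epsilon$, $L$ and $d_0$ with the following property. For every $d\ge d_0$, every $n\ge1$, every tight measurement and every single state $\rho\in\mathcal S_K$,
\begin{equation}
\E_{\data|\rho}\big[F(\rho,\sigma^\sharp)\big]\ge\Phi(\mu_\rho,\alpha)-\epsilon .
\end{equation}
If $a\le\alpha\le1/a$, then with probability at least $1-\epsilon$ the number $\hat\Phi$ is within $\epsilon$ of both $F(\rho,\sigma^\sharp)$ and $\Phi(\mu_\rho,\alpha)$.
\end{theorem}

Hence $\sigma^\sharp$ is asymptotically a Bayes estimator for all invariant priors on $\mathcal S_K$ simultaneously. Applying Theorem~\ref{thm:value} to single unitary orbits shows that it is also asymptotically minimax over every invariant subset of $\mathcal S_K$. The number $\hat\Phi$ is an asymptotically exact benchmark that can be computed from the data alone. For fixed accuracy, steps 2 and 3 can be run over finite nets that do not depend on $d$. The main cost is therefore that of forming and diagonalizing $Y$.

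\subsection{The Bayesian mean}

We say that a sequence of invariant priors has \emph{limiting spectrum} $\mu$ if $\mu_\rho\to\mu$ weakly in probability and $\Pr(\rho\in\mathcal S_K)\to1$ for some $K$. Let $\nu$ be the law of $y$. Its Cauchy transform $G_\nu(z)=\int(z-v)^{-1}\nu(\dd v)$ extends continuously from the upper half plane to $\mathbb R$. On the support of $\nu$ put
\begin{equation}\label{eq:xi}
\xi(v)=v-\frac2\alpha\,\mathrm{Re}\,G_\nu(v).
\end{equation}
These values lie in $[0,K]$, and we extend $\xi$ to a continuous function $\mathbb R\to[0,K]$.

\begin{theorem}\label{thm:mean}
Suppose that the priors have limiting spectrum $\mu$, the measurements are tight, and $n\kappa/d^2\to\alpha\in(0,\infty)$. Then $f^\star\to\Phi(\mu,\alpha)$, and the Bayesian mean $\hat\rho=\E_{\rho|\data}[\rho]$ satisfies
\begin{equation}
\E\,\Tr\big|\hat\rho-\xi(Y)/d\big|\to0,\qquad f(\hat\rho)\to\Phi_{\rm mean}(\mu,\alpha):=V(\mu,\alpha,\xi).
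\end{equation}
\end{theorem}

At high precision, performance is governed by the small eigenvalues. We say that $\mu$ has a \emph{hard edge of exponent} $\beta\in[\frac12,1)$ if two conditions hold: it has a density asymptotic to $c\,u^{-\beta}$ as $u\downarrow0$, for some $c>0$, and $\mu(I)\le C|I|^{1-\beta}$ for all intervals $I$.

In this regime we can also optimize over measurements. Allow each of $n=\lfloor\alpha d^3\rfloor$ copies to be measured with its own arbitrary POVM, chosen in advance. Let $\mathcal E(\alpha)$ be the lower limit, as $d\to\infty$, of the smallest average infidelity obtainable in this way. Since the uniform POVM is allowed, $\mathcal E\le1-\Phi\le1-\Phi_{\rm mean}$.

\begin{theorem}\label{thm:rates}
Suppose that the limiting spectrum has a hard edge of exponent $\beta$. As $\alpha\to\infty$, each of $\mathcal E$, $1-\Phi$ and $1-\Phi_{\rm mean}$ is
\begin{equation}
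(1+o(1))\,\frac{\pi c^2}{3}\,\frac{\log\alpha}{\alpha}\quad\text{if }\beta=\tfrac12,
\qquad\qquad
\Theta\big(\alpha^{-\frac{2-\beta}{1+\beta}}\big)\quad\text{if }\beta>\tfrac12 .
\end{equation}
\end{theorem}

The proofs of all four theorems are in Section~\ref{sec:proofs}. Logarithms are natural.

\section{Three Standard Ensembles}

The mixed-state priors simulated in \cite{KF} all have limiting spectra \cite{ZPNC,SZ}. For the Hilbert--Schmidt prior the density is $\frac1{2\pi}\sqrt{(4-u)/u}$. For the arcsine prior it is $1/(\pi\sqrt{u(2-u)})$. For the Bures prior it diverges like $u^{-2/3}$ at the origin and is bounded away from the origin. Theorem~\ref{thm:rates} gives the following optimal infidelities, where first $d\to\infty$ and then $\alpha=n/d^3\to\infty$.

\begin{center}
\begin{tabular}{lccc}
\hline
prior & Hilbert--Schmidt & arcsine & Bures\\
\hline
infidelity\quad & $\ \log\alpha/(3\pi\alpha)\ $ & $\ \log\alpha/(6\pi\alpha)\ $ & $\ \Theta(\alpha^{-4/5})\ $\\
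\hline
\end{tabular}
\end{center}

Typical states are thus much easier than the worst case, whose rate is $\alpha^{-1/2}$. Even so, no non-adaptive scheme reaches the rate $1/\alpha$ on any of these ensembles. A related slowdown for a qubit with the Bures prior was found in \cite{Bagan04}.

At high precision these results support the use of the mean, as recommended in \cite{KF}. With fewer data the mean is provably suboptimal.

\begin{corollary}\label{cor:HS}
For the Hilbert--Schmidt prior, as $\alpha\to0$,
\begin{equation}
\Phi_{\rm mean}=\frac{64}{9\pi^2}\Big(1+\frac25\alpha\Big)+O(\alpha^{3/2}),\qquad
\Phi\ge\frac{64}{9\pi^2}\Big(1+\frac9{20}\alpha\Big)-O(\alpha^{3/2}).
\end{equation}
\end{corollary}

So the mean initially gains at most $8/9$ of the fidelity that the data make available. The better estimator stretches the mean away from $\id/d$ by a factor $3/2$.

\section{Proofs}\label{sec:proofs}

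Throughout, $X=d\rho$ and $t=1/\alpha$. We write $\|A\|_p=(\tau|A|^p)^{1/p}$ for the normalized Schatten norms and $\|A\|$ for the operator norm. Constants $C$ may change from line to line.

\subsection{Tools}

For positive matrices, or positive elements of a tracial von Neumann algebra, let $\phi(A,B)=\|\sqrt A\sqrt B\|_1$. Then $F(\rho,\sigma)=\phi(d\rho,d\sigma)^2$, and $\phi^2$ is concave in each argument \cite{Jozsa}. The Bures distance $d_B$ is a metric, and
\begin{equation}\label{eq:bures}
d_B(A,B)^2:=\tau A+\tau B-2\phi(A,B)=\min_{SS^*=A,\ TT^*=B}\|S-T\|_2^2\le\|\sqrt A-\sqrt B\|_2^2\le\|A-B\|_1 .
\end{equation}
The last step is the Powers--St{\o}rmer inequality \cite{PS}. If $\tau A=1$, it follows that
\begin{equation}\label{eq:cont}
|\phi(A,B)-\phi(A,B')|\le\|B-B'\|_1^{1/2},\qquad 1-\frac{\phi(A,B)^2}{\tau B}=\min_{\theta\ge0}d_B(A,\theta B)^2 .
\end{equation}
We use three further published results.

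\emph{Concentration} \cite{MM}. Let $H\subseteq U(d)$ be a product of full unitary groups of orthogonal subspaces, each of dimension at least $N$. If $T:H\to\mathbb R$ is $\ell$-Lipschitz for $\|\cdot\|_2$ and has Haar mean zero, then for a universal $C$,
\begin{equation}\label{eq:conc}
\int_He^{\theta T(h)}\,\dd h\le\exp\Big(\frac{C\theta^2\ell^2}{dN}\Big)\qquad(\theta\in\mathbb R).
\end{equation}

\emph{Gaussian approximation} \cite{Zhai}. Let $\zeta_1,\dots,\zeta_n$ be i.i.d.\ centered vectors in $\mathbb R^D$ of length at most $b$. Then $n^{-1/2}\sum\zeta_k$ is within Wasserstein-2 distance $5\sqrt D\,b\,(1+\log n)/\sqrt n$ of the centered Gaussian with the same covariance.

\emph{Subordination} \cite{Biane97,Biane98}. Let $\omega(z)=z-tG_\nu(z)$. The function $G_\nu$ is continuous up to the real axis, and $\nu$ has density $\mathrm{Im}\,\omega(v)/(\pi t)$. For bounded $k$ and $\mathrm{Im}\,z>0$,
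\[
\tau\big(k(x)(z-y)^{-1}\big)=\int \frac{k(u)}{\omega(z)-u}\,\mu(\dd u).
\]
Stieltjes inversion turns this into
\begin{equation}\label{eq:kernel}
\tau\big(k(x)g(y)\big)=\iint k(u)g(v)\,\pi_v(\dd u)\,\nu(\dd v),\qquad \pi_v(\dd u)=\frac{t\,\mu(\dd u)}{|\omega(v)-u|^2},
\end{equation}
where $\pi_v$ is a probability measure whenever $\mathrm{Im}\,\omega(v)>0$. Taking the real part of $G_\nu(v)=\int(\omega(v)-u)^{-1}\mu(\dd u)$ gives $\int u\,\pi_v(\dd u)=\xi(v)$. In particular $\tau(xg(y))=\int\xi g\,\dd\nu$.

\begin{lemma}\label{lem:small}
As $\alpha\to0$, uniformly in $\mu\in\mathcal M_K$ and for $\nu$-almost every $v$, we have $v=O(\alpha^{-1/2})$ and
\[
\pi_v(\dd u)=\big(1+\alpha(u-1)(v-1)+O(\alpha)\big)\,\mu(\dd u).
\]
\end{lemma}
\begin{proof}
Since $\pi_v$ has mass one, $|\omega|=\sqrt t+O(1)$. Hence
\[
v=\omega+t\int\frac{\mu(\dd u)}{\omega-u}=\omega+\frac t\omega+O(1)=2\,\mathrm{Re}\,\omega+O(1).
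\]
It follows that $|\omega-u|^{-2}=|\omega|^{-2}(1+\alpha uv+O(\alpha))$. Now normalize, using $\int u\,\dd\mu=1$.
\end{proof}

\subsection{A detailed analysis of the posterior}

In this subsection we fix a \emph{convergent sequence} of problems. By this we mean that $d\to\infty$, the measurements are tight, $\alpha_d=n\kappa/d^2\to\alpha\in(0,\infty)$, and $X$ has a deterministic eigenvalue distribution $\mu_d\to\mu$ in $\mathcal M_K$. Note that $d^{-2}\le\kappa\le d^{-1}$.

We regard traceless Hermitian matrices as a Euclidean space with inner product $\tau(AB)$. Let $\Gamma$ be a standard Gaussian vector in this space, so that $\Gamma/d$ is a traceless GUE matrix. Put $\Delta=X-\id$ and $M^\circ=M-\id$. An outcome has density $1+\delta_X$ with respect to $\lambda$, where $\delta_X(M)=\tau(M^\circ\Delta)$. By \eqref{eq:tight},
\begin{equation}\label{eq:second}
\|M^\circ\|_2^2\le\kappa d^2,\qquad\int\delta_X\delta_{X'}\,\dd\lambda=\kappa\,\tau(\Delta\Delta').
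\end{equation}

\begin{lemma}\label{lem:couple}
For each $X$, the matrix $Y$ can be coupled with $Y'=X+\Gamma/\sqrt{n\kappa}$ so that $\E\|Y-Y'\|_2^2=O(d^{-1/2})$, uniformly in $X$. If $g$ is bounded and has finitely many discontinuities, then in probability
\[
\tau(g(Y))\to\int g\,\dd\nu,\qquad \tau(Xg(Y))\to\int\xi g\,\dd\nu,
\]
and, if also $g\ge0$, $\phi(X,g(Y))\to\phi(x,g(y))$.
\end{lemma}

\begin{proof}
We have $Y-X=(n\kappa)^{-1}\sum_k\zeta_k$, where the vectors $\zeta_k=M_k^\circ-\kappa\Delta$ are centered and have length at most $2d\sqrt\kappa$. Their covariance differs from $\kappa I$ by
\[
\int\delta_X\,M^\circ\otimes M^\circ\,\dd\lambda-\kappa^2\Delta\otimes\Delta .
\]
By \eqref{eq:second}, this operator has unnormalized trace norm at most $2K^2\kappa^{3/2}d^2$. By the Powers--St{\o}rmer inequality, the same number bounds the squared Wasserstein distance between the two corresponding Gaussians. Together with the Gaussian approximation, this gives a coupling with
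\[
\big(\E\|Y-Y'\|_2^2\big)^{1/2}\le\frac{1}{\kappa\sqrt n}\Big(\frac{10d^2\sqrt\kappa\,(1+\log n)}{\sqrt n}+2K\kappa^{3/4}d\Big)=O(d^{-1/4}).
\]
The mixed moments of $(X,Y')$ converge in probability to those of $(x,y)$, and $\|Y'\|$ is bounded with probability tending to one \cite{AGZ}. Polynomial approximation gives the three limits for $Y'$ and continuous $g$. For Lipschitz $g$ they carry over to $Y$, because $\|g(Y)-g(Y')\|_2\le\mathrm{Lip}(g)\|Y-Y'\|_2$.

Finally, $\nu$ has no atoms. So for general $g$ there are bounded Lipschitz $g_1,g_2$ with $|g-g_1|\le g_2$ and $\int g_2\,\dd\nu$ arbitrarily small, where $g_1\ge0$ if $g\ge0$. The claim follows from \eqref{eq:cont}.
\end{proof}

Now let $X$ be uniformly distributed on its unitary orbit. Let $P_\data$ be the posterior. For Hermitian $A$, let $Q_A$ be the distribution on the orbit with density
\[
q_A(X)=\frac{\exp\big(n\kappa\,\tau(XA)\big)}{Z(A)}
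\]
with respect to the prior. Since $\|X\|_2$ is constant, $Q_{Y'}$ is the posterior given the Gaussian observation $Y'$. We write $D$ for relative entropy and $I$ for mutual information. The next proof is a Lindeberg replacement, in the spirit of \cite{KM}.

\begin{lemma}\label{lem:kl}
$\E\,D(P_\data\|Q_Y)=o(d^2)$.
\end{lemma}

\begin{proof}
Consider any observation $O$ that has density $1+\delta_X$ with respect to a probability measure. Let $\mathcal Z$ be side information that is independent of $O$ given $X$. With $\eta(\delta)=(1+\delta)\log(1+\delta)$ and $\bar\delta=\E[\delta_X|\mathcal Z]$,
\[
I(X;O|\mathcal Z)=\E\int\big(\eta(\delta_X)-\eta(\bar\delta)\big).
\]
For $\delta\ge-1$ one has $|\eta(\delta)-\delta-\delta^2/2|\le|\delta|^3/2$. By Jensen's inequality, therefore,
\begin{equation}\label{eq:increment}
\Big|I(X;O|\mathcal Z)-\frac12\E\int(\delta_X^2-\bar\delta^2)\Big|\le\E\int|\delta_X|^3 .
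\end{equation}
The right side involves only the prior.

Apply this first to a measurement outcome. For fixed $M$, $\delta_X(M)$ is a centered, $2Kd\sqrt\kappa$-Lipschitz function of the unitary that diagonalizes $X$. By \eqref{eq:conc}, its third absolute moment is $O(\kappa^{3/2})$. With \eqref{eq:second} we obtain
\begin{equation}\label{eq:universal}
I(X;O|\mathcal Z)=\frac\kappa2\,\E\big\|X-\E[X|\mathcal Z]\big\|_2^2+O(\kappa^{3/2}).
\end{equation}
Next apply it to the observation $\sqrt\kappa\Delta+\Gamma$, with the standard Gaussian as reference measure. Here $1+\delta_X$ is log-normal, $\int|\delta_X|^3=O(\kappa^{3/2})$, and $\int\delta_X\delta_{X'}=e^{\kappa\tau(\Delta\Delta')}-1$. So \eqref{eq:universal} holds again.

Replace the $n$ outcomes by $n$ independent Gaussian observations, one at a time. By the chain rule and \eqref{eq:universal}, each replacement changes the mutual information by $O(\kappa^{3/2})$. The average of the Gaussian observations is sufficient and is equivalent to $Y'$. Hence
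\[
|I(X;\data)-I(X;Y')|=O(n\kappa^{3/2})=O(d^{3/2}).
\]
Now $\E\,D(P_\data\|Q_Y)=I(X;\data)-\E\log q_Y(X)$ and $I(X;Y')=\E\log q_{Y'}(X)$. Also
\[
|\log q_Y(X)-\log q_{Y'}(X)|\le2Kn\kappa\|Y-Y'\|_2 .
\]
Lemma~\ref{lem:couple} completes the proof.
\end{proof}

A relative entropy of $o(d^2)$ is far too large to control total variation. It is useful in combination with a group that has concentration of order $d^2$, which we now construct.

Let $\nu$ be supported in an interval of length $b$. Fix $\epsilon\in(0,1)$ and cut this interval into $m$ consecutive intervals, each of $\nu$-mass $1/m$. Keep those of length at most $\gamma_m=b/(\epsilon m)$, and call them $I_1,I_2,\dots$. At most $\epsilon m$ intervals are discarded. Let $P_k$ be the spectral projector of $Y$ for $I_k$, and let $P_0=\id-\sum_{k\ge1}P_k$. By Lemma~\ref{lem:couple}, $\tau P_k\to1/m$ for $k\ge1$, and $\tau P_0\le\epsilon+o(1)$, in probability.

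Let $H$ be the product of the unitary groups of the ranges of the $P_k$, $k\ge1$. Averaging over $H$ gives
\begin{equation}\label{eq:avg}
\bar A:=\int_HhAh^*\,\dd h=\sum_{k\ge1}\frac{\tau(P_kA)}{\tau P_k}P_k+P_0AP_0,
\end{equation}
where empty blocks are omitted.

\begin{lemma}\label{lem:block}
Given $\epsilon$, the following holds for all sufficiently large $m$. Let $T$ be a real function on the orbit, which may depend on the data. Suppose that $h\mapsto T(hXh^*)$ is always $\ell$-Lipschitz for $\|\cdot\|_2$. Then
\[
\limsup_{d\to\infty}\ \E\Big[T(X)-\int_HT(hXh^*)\,\dd h\Big]\le\epsilon\ell .
\]
\end{lemma}

\begin{proof}
The function $Z$ is convex and unitarily invariant, so $Z(\bar Y)\le Z(Y)$. Therefore
\[
\E\,D(P_\data\|Q_{\bar Y})\le\E\,D(P_\data\|Q_Y)+\alpha_dd^2\,\E\,\tau\big(X(Y-\bar Y)\big).
\]
We have $\|Y-\bar Y\|\le\gamma_m$. By Lemma~\ref{lem:couple} and bounded convergence, the last expectation tends to
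\[
\sum_k\int_{I_k}\xi(v)(v-\bar v_k)\,\nu(\dd v),
\]
where $\bar v_k$ is the $\nu$-mean of $I_k$. Subtracting a constant from $\xi$ on each $I_k$ does not change this sum. So it is at most $\gamma_mw(\gamma_m)$, where $w$ is the modulus of continuity of $\xi$ on the supporting interval. By Lemma~\ref{lem:kl},
\begin{equation}\label{eq:klblock}
\limsup_{d\to\infty}\frac m{d^2}\,\E\,D(P_\data\|Q_{\bar Y})\le\frac{\alpha b}{\epsilon}\,w(\gamma_m).
\end{equation}
The right side tends to zero as $m\to\infty$.

Write $\bar T(X)=\int_HT(hXh^*)\dd h$. Fix data for which all $P_k$ with $k\ge1$ have rank at least $d/(2m)$. The measure $Q_{\bar Y}$ is $H$-invariant, so \eqref{eq:conc} gives
\[
\int e^{\theta(T-\bar T)}\,\dd Q_{\bar Y}\le\exp(C\theta^2\ell^2m/d^2).
\]
Apply the inequality $\int S\,\dd P\le D(P\|Q)+\log\int e^S\dd Q$ to $S=\theta(T-\bar T)$, and optimize over $\theta>0$. The result is
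\[
\int(T-\bar T)\,\dd P_\data\le C\ell\sqrt{m\,D(P_\data\|Q_{\bar Y})/d^2}.
\]
The remaining data have probability $o(1)$, and $|T-\bar T|\le2\ell$ always. Average over the data and use Jensen's inequality and \eqref{eq:klblock}.
\end{proof}

\begin{proposition}\label{prop:orbit}
Along a convergent sequence with uniform priors on the orbits, $f^\star\to\Phi(\mu,\alpha)$ and $\E\|\E[X|\data]-\xi(Y)\|_2^2\to0$.
\end{proposition}

\begin{proof}
For $g\in\mathcal G_L$, the estimator $g(Y)/\Tr\,g(Y)$ has limiting fidelity $V(\mu,\alpha,g)$, by Lemma~\ref{lem:couple}. The union of the $\mathcal G_L$ is dense in the positive cone of $L^1(\nu)$. By \eqref{eq:cont}, $\liminf f^\star\ge\Phi$.

Conversely, let $\sigma$ be any estimator and put $B=d\sigma(\data)$. We have $\phi(hXh^*,B)=\|\sqrt Xh^*\sqrt B\|_1$ and $\|\sqrt B\|_2=1$. Hence Lemma~\ref{lem:block} applies to $T(X)=\phi(X,B)^2$ with $\ell=2\sqrt K$. By unitary invariance and concavity,
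\[
f(\sigma)\le\E\,\phi(X,\bar B)^2+2\sqrt K\epsilon+o(1).
\]
Write $\bar B=\sum c_kP_k+P_0BP_0$ as in \eqref{eq:avg}. The triangle and Cauchy--Schwarz inequalities give
\[
\phi(X,\bar B)\le\phi\Big(X,\sum c_kP_k\Big)+\sqrt{K\,\tau P_0}.
\]
The coefficients depend on the data, but they are nonnegative and satisfy $\sum c_k/m\le1+o(1)$ in probability. By Lemma~\ref{lem:couple} and \eqref{eq:cont}, $\phi(X,\sum c_kP_k)$ converges to $\phi(x,\sum c_k1_{I_k}(y))$ uniformly over bounded coefficient vectors. This limit is at most $(\Phi\sum c_k/m)^{1/2}$. Thus
\[
\limsup f^\star\le\big(\sqrt\Phi+\sqrt{K\epsilon}\big)^2+2\sqrt K\epsilon,
\]
and $\epsilon$ is arbitrary.

For the second claim take $B=\E[X|\data]-\xi(Y)$, so that $\|B\|\le K$. Then
\[
\E\|B\|_2^2=\E\,\tau\big((X-\bar X)B\big)+\E\,\tau\big((\bar X-\xi(Y))B\big).
\]
By Lemma~\ref{lem:block} with $T(X)=\tau(XB)$, the first term is at most $2K^2\epsilon+o(1)$. By Lemma~\ref{lem:couple}, the coefficient of $P_k$ in $\bar X$ tends to the $\nu$-mean of $\xi$ on $I_k$. So the second term is at most $K(w(\gamma_m)+K\sqrt\epsilon)+o(1)$. Let $m\to\infty$ and then $\epsilon\to0$.
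\end{proof}

\subsection{Detailed proofs of Theorems \ref{thm:value}, \ref{thm:estimator} and \ref{thm:mean}}

We first record some properties of $\Phi$.

\emph{Continuity.} Let $(\mu_j,\alpha_j)\to(\mu,\alpha)$ with $\alpha\in(0,\infty)$. By Proposition~\ref{prop:orbit}, for each $j$ there is an orbit problem of dimension at least $j$ whose spectrum, data parameter and optimal fidelity are within $1/j$ of $\mu_j$, $\alpha_j$ and $\Phi(\mu_j,\alpha_j)$. These problems form a convergent sequence. Applying the proposition to it gives $\Phi(\mu_j,\alpha_j)\to\Phi(\mu,\alpha)$.

\emph{Uniform approximation.} The set $\mathcal G_L$ is compact under locally uniform convergence. Mixed moments of $x$ and $y$ are polynomials in $t$ and the moments of $\mu$, so $V$ is jointly continuous on $\mathcal M_K\times(0,\infty)\times\mathcal G_L$. Hence $\Phi_L=\max_{g\in\mathcal G_L}V$ is continuous. It increases to $\Phi$, and by Dini's theorem the convergence is uniform on $\mathcal M_K\times[a,1/a]$.

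\emph{Small $\alpha$.} The Cauchy--Schwarz inequality gives $\phi(x,B)^2\le\tau(\sqrt x)\,\tau(\sqrt xB)$. With \eqref{eq:kernel} and Lemma~\ref{lem:small}, this yields
\begin{equation}\label{eq:lowdata}
(\tau\sqrt x)^2\le\Phi(\mu,\alpha)\le(\tau\sqrt x)^2+C\sqrt\alpha .
\end{equation}
For $\mu=\mu_\rho$, the left side equals $F(\rho,\id/d)$.

\emph{Large $\alpha$.} By \eqref{eq:second}, $\E\|Y-X\|_2^2\le1/\alpha$. Taking the positive part of $Y$ can only decrease this distance. By \eqref{eq:bures} and \eqref{eq:cont}, the normalized positive part has expected fidelity at least $1-\alpha^{-1/2}$. The same argument gives $\Phi\ge1-\alpha^{-1/2}$.

\begin{proof}[Proof of Theorem~\ref{thm:estimator}]
The last two observations settle the cases $\alpha<a$ and $\alpha>1/a$, once $a$ is small. Choose $L$ such that $\Phi_L\ge\Phi-\epsilon/2$ on $\mathcal M_K\times[a,1/a]$. By compactness and continuity, it suffices to show that $\hat\Phi$ and $F(\rho,\sigma^\sharp)$ tend to $\Phi_L(\mu,\alpha)$ in probability along every convergent sequence of states.

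The law of $y$ depends continuously on $(\mu,\alpha)$. It determines $\mu$ when $\alpha$ is known, because free cumulants add. So Lemma~\ref{lem:couple} and compactness imply $\hat\mu\to\mu$ in probability. Consequently both $\hat\Phi$ and $V(\mu,\alpha,\hat g)$ tend to $\Phi_L(\mu,\alpha)$. Lemma~\ref{lem:couple}, applied to a finite net of $\mathcal G_L$ and combined with \eqref{eq:cont}, gives
\[
\sup_{g\in\mathcal G_L}\big|F\big(\rho,g(Y)/\Tr\,g(Y)\big)-V(\mu,\alpha,g)\big|\to0
\]
in probability. Take $g=\hat g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
The lower bound on $f^\star$ follows from Theorem~\ref{thm:estimator}. Revealing the spectrum of $\rho$ can only increase $f^\star$, so for the upper bound it suffices to treat single orbits. For $\alpha\in[a,1/a]$, Proposition~\ref{prop:orbit}, compactness and continuity give $f^\star-\Phi\to0$ uniformly. For $\alpha>1/a$ we have $\Phi\ge1-\sqrt a$. For $\alpha<a$, add copies until the parameter lies in $[a,2a]$, which can only increase $f^\star$, and then use \eqref{eq:lowdata}. Choosing $a$ small completes the proof.
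\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Conditioning the prior on $\mathcal S_K$ changes $f^\star$ by $o(1)$. Theorem~\ref{thm:value} and continuity of $\Phi$ therefore give the first claim.

Choose sets of spectra in $\mathcal M_K$ that shrink to $\mu$ and have prior probability tending to one. Proposition~\ref{prop:orbit} and Lemma~\ref{lem:couple} hold uniformly on these sets, since they hold along every sequence chosen from them. Thus $\hat X=\E[X|\data,\mu_\rho]$ satisfies $\E\|\hat X-\xi(Y)\|_1\to0$; outside the chosen sets this norm is at most $1+K$. Since $d\hat\rho=\E[\hat X|\data]$, convexity gives $\E\|d\hat\rho-\xi(Y)\|_1\to0$. The limit of $f(\hat\rho)$ follows from \eqref{eq:cont}, Lemma~\ref{lem:couple} and $\tau(\xi(y))=1$.
\end{proof}

\subsection{A detailed proof of Theorem \ref{thm:rates}: the upper bound}

We bound $1-\Phi_{\rm mean}\le d_B(x,\xi(y))^2$ as $t\to0$. Put $\delta_0=t^{1/(1+\beta)}$ and $\delta=N\delta_0$, where $N$ is a large constant. Write $x_\delta=x+\delta$ and $y_\delta=y+\delta$. We use the triangle inequality along $x,\,x_\delta,\,y_\delta,\,\xi(y)$. The hard edge assumption implies $\tau(x_\delta^{-1})\le C\delta^{-\beta}$.

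For a positive function $A$ of $x$ we have $\|AsA\|\le2\|A\|\|A\|_2$. Indeed, $\tau((sA^2)^{2k})$ is a sum over at most $4^k$ non-crossing pairings. Each term is a product of $k+1$ traces of positive powers of $A^2$, and so is at most $\|A\|^{2k-2}\|A\|_2^{2k+2}$. Taking $A=x_\delta^{-1/2}$, we obtain
\begin{equation}\label{eq:order}
A_\theta:=x_\delta+\theta\sqrt t\,s\ge(1-\epsilon)\,x_\delta\quad(0\le\theta\le1),\qquad\epsilon=CN^{-(1+\beta)/2}.
\end{equation}
We take $N$ large enough that $\epsilon\le1/2$.

\emph{The outer steps.} By \eqref{eq:xi}, $|v-\xi(v)|\le2t\int|\omega(v)-u|^{-1}\mu(\dd u)$. The region $|\omega-u|\le\delta_0$ contributes at most $(C\delta_0^{1-\beta}/t)^{1/2}=C\delta_0^{-\beta}$ to this integral, by Cauchy--Schwarz and the normalization of $\pi_v$. The rest contributes at most $C\delta_0^{-\beta}$, by summing over dyadic shells. So $\|y-\xi(y)\|\le C\delta_0$.

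For commuting operators, $d_B(A,B)^2\le\|A-B\|^2\tau(B^{-1})$. Since \eqref{eq:order} gives $\tau(y_\delta^{-1})\le2\tau(x_\delta^{-1})$, we conclude that
\begin{equation}\label{eq:outer}
d_B(x,x_\delta)^2+d_B(\xi(y),y_\delta)^2\le C\delta^{2-\beta}.
\end{equation}

\emph{The middle step.} For positive invertible $A$ let
\[
\mathcal Q(A)=\max_{Z=Z^*}\big[\sqrt t\,\tau(sZ)-\tau(AZ^2)\big].
\]
The maximizer is $Z_A=\sqrt t\int_0^\infty e^{-uA}se^{-uA}\dd u$. It solves $AZ_A+Z_AA=\sqrt t\,s$, and $\mathcal Q(A)=\tau(AZ_A^2)=\frac12\sqrt t\,\tau(sZ_A)$. By \eqref{eq:order}, $\mathcal Q(A_\theta)\le\mathcal Q(x_\delta)/(1-\epsilon)$. By freeness,
\[
\mathcal Q(x_\delta)=\frac t2J(\delta),\qquad J(\delta)=\iint\frac{\mu(\dd u)\,\mu(\dd u')}{u+u'+2\delta}.
\]
Solve $\dot S_\theta=Z_{A_\theta}S_\theta$ with $S_0=\sqrt{x_\delta}$. Then $S_\theta S_\theta^*=A_\theta$, because both sides solve the same linear equation with the same initial value. Moreover $\|\dot S_\theta\|_2^2=\mathcal Q(A_\theta)$. By \eqref{eq:bures},
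\begin{equation}\label{eq:middle}
d_B(x_\delta,y_\delta)^2\le\frac{tJ(\delta)}{2(1-\epsilon)}.
\end{equation}

If $\beta>1/2$, then $J(\delta)\le C\delta^{1-2\beta}$. Both \eqref{eq:outer} and \eqref{eq:middle} are then $O(t^{(2-\beta)/(1+\beta)})$.

If $\beta=1/2$, substitute $u=z\cos^2\vartheta$ and $u'=z\sin^2\vartheta$. Near the origin, $\mu\otimes\mu$ becomes asymptotic to $2c^2\,\dd z\,\dd\vartheta$ with $0\le\vartheta\le\pi/2$. Hence $J(\delta)\sim\pi c^2\log(1/\delta)\sim\frac23\pi c^2\log(1/t)$. The contribution \eqref{eq:outer} is only $O(t)$. Letting $t\to0$ and then $N\to\infty$ gives the stated constant.

\subsection{A detailed proof of Theorem \ref{thm:rates}: the lower bound}

The argument is a version of the van Trees inequality \cite{GL} on the unitary group. Reveal the spectrum, and consider any sequence of spectra in $\mathcal M_K$ that converges to $\mu$. In this subsection $X=\mathrm{diag}(x_1,\dots,x_d)$ is fixed and the true state is $UXU^*/d$, with $U$ Haar distributed. Pass to a subsequence along which the average infidelity of a given scheme has a limit $R$. Limits $d\to\infty$ are always taken at fixed $t$.

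Refining a POVM loses no information. So we may assume that the $k$th POVM is $d\,|\psi\rangle\langle\psi|\,\lambda_k(\dd\psi)$ for a probability measure $\lambda_k$ on unit vectors. For the outcome $\psi_k$ put $\chi_k=U^*\psi_k$, and define
\[
W=\frac{d^2}n\sum_{k=1}^n\Big(\frac{|\chi_k\rangle\langle\chi_k|}{\langle\chi_k|X|\chi_k\rangle}-\frac\id d\Big).
\]
Given almost any $U$, the summands are independent and centered.

\begin{lemma}\label{lem:score}
Let $A=U^*A_0U$, where $A_0$ is a bounded Hermitian function of the data, and let $a_i=\E A_{ii}$. Uniformly over pairs with $x_i\ne x_j$,
\begin{equation}\label{eq:score}
\E[A_{ji}W_{ij}]=\frac{d^2}n\,\frac{a_i-a_j}{x_i-x_j},\qquad\E|W_{ij}|^2=(1+o(1))\frac td .
\end{equation}
If $\Pi$ is the spectral projector of $X$ for $[0,u]$, with $u>0$, then for $p\ge6$,
\begin{equation}\label{eq:moment}
\limsup_{d\to\infty}\big(\E\|\Pi W\Pi\|_p^p\big)^{1/p}\le C_p\sqrt{t\,\mu([0,u])}.
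\end{equation}
\end{lemma}

\begin{proof}
Fix the outcomes. By invariance of Haar measure, the derivative of
\[
U^*A_0U\prod_k\langle\psi_k|UXU^*|\psi_k\rangle
\]
along $U\mapsto Ue^{\theta Z}$ integrates to zero for anti-Hermitian $Z$. After integrating over the outcomes, this reads
\[
\E\Big[[A,Z]+A\sum_k\frac{\langle\chi_k|[Z,X]|\chi_k\rangle}{\langle\chi_k|X|\chi_k\rangle}\Big]=0 .
\]
By linearity it holds for every matrix $Z$. The $(j,i)$ entry for $Z=|j\rangle\langle i|$ is the first identity.

The $\lambda_k$ are fixed in advance, so integration over $U$ and $\lambda_k$ produces a uniform unit vector $\chi$. Write $\langle X\rangle=\langle\chi|X|\chi\rangle$. Fixed deviations of $\langle X\rangle$ from $1$, or of $\langle\Pi\rangle$ from $\tau\Pi$, have probability exponentially small in $d$. At least $d/(2K)$ of the $x_i$ are $\ge1/2$. Comparison with a beta variable therefore shows that every negative moment of $\langle X\rangle$ stays bounded as $d\to\infty$. Hence
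\[
\E|W_{ij}|^2=\frac{d^4}n\,\E_\chi\frac{|\chi_i|^2|\chi_j|^2}{\langle X\rangle}=(1+o(1))\frac{d^2}n,
\]
where $\chi_i,\chi_j$ here denote coordinates of $\chi$.

For \eqref{eq:moment} we use the matrix Rosenthal inequality \cite{Mackey}. For independent centered Hermitian $Z_k$, it states that
\[
\Big(\E\Big\|\sum Z_k\Big\|_p^p\Big)^{1/p}\le C_p\Big\|\Big(\sum\E Z_k^2\Big)^{1/2}\Big\|_p+C_p\Big(\sum\E\|Z_k\|_p^p\Big)^{1/p}.
\]
Apply it, given $U$, to the summands of $\Pi W\Pi$. Put $q=\mu([0,u])>0$. Since $\int|\chi\rangle\langle\chi|\dd\lambda_k=\id/d$, the variance term obeys
\[
\sum_k\E[Z_k^2|U]\le\frac{d^4}{n^2}\sum_k\int\frac{\langle\Pi\rangle}{\langle X\rangle}\,\Pi|\chi\rangle\langle\chi|\Pi\,\dd\lambda_k
\le\frac{2qd^3}n+\frac{d^4}{n^2}\sum_k\int\frac{1[\langle\Pi\rangle>2q\langle X\rangle]}{\langle X\rangle}\,\dd\lambda_k .
\]
The last term tends to zero in $L^{p/2}(\dd U)$, by the estimates above. Also $\sum\E\|Z_k\|_p^p\le C_pn(d^2/n)^p\to0$. This proves \eqref{eq:moment}.
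\end{proof}

Let $B_0=U^*(d\sigma)U$ and $F=\phi(X,B_0)^2$.

\emph{The case $\beta>1/2$.} Take $A=\sqrt{B_0}$. H\"older's inequality with exponents $4,2,4$ gives $F\le\tau(\sqrt XA)$, so $\|A-\sqrt X\|_2^2\le2(1-F)$. By \eqref{eq:score} and Cauchy--Schwarz,
\[
2\,\E(1-F)\ge\frac1d\sum_i(a_i-\sqrt{x_i})^2+(1-o(1))\frac t{d^2}\sum_{x_i\ne x_j}\Big(\frac{a_i-a_j}{x_i-x_j}\Big)^2 .
\]
Let $\delta=t^{1/(1+\beta)}$. Each of $[0,\delta]$ and $[16\delta,25\delta]$ contains a fraction $\Omega(\delta^{1-\beta})$ of the $x_i$. If $|a_i-\sqrt{x_i}|\ge\sqrt\delta$ for half of the indices in either group, the first term is $\Omega(\delta^{2-\beta})$. Otherwise $a_j-a_i\ge\sqrt\delta$ for a quarter of the pairs from the two groups. The second term is then $\Omega(t\delta^{1-2\beta})=\Omega(\delta^{2-\beta})$. In both cases $R=\Omega(t^{(2-\beta)/(1+\beta)})$.

\emph{The case $\beta=1/2$.} Fix a small $\eta>0$ and put $\delta=t^{2/3-\eta}$. Constants may now depend on $\eta$. Cover $[\delta,K]$ by $O(\log(1/t))$ bins $[u_{k-1},u_k)$ with $u_k=\delta(1+\eta)^k$. If $x_i,x_j$ lie in bins $k,l$ with $|k-l|\ge2$, set $\gamma_{ij}=1/(u_k+u_l)$. Otherwise set $\gamma_{ij}=0$. We use the Hermitian test matrix $T_{ij}=\gamma_{ij}W_{ij}$.

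Let $J=\lim d^{-2}\sum\gamma_{ij}$. In the coordinates $(z,\vartheta)$ used above, the omitted neighboring bins occupy an angle $O(\eta)$. So for small $t$, with an absolute constant in $O(\eta)$,
\begin{equation}\label{eq:J}
J\ge(1-O(\eta))\,\tfrac23\pi c^2\log(1/t).
\end{equation}
Since $\gamma_{ij}(x_i+x_j)\le1$, equation \eqref{eq:score} gives
\begin{equation}\label{eq:Tvar}
\limsup\E\,\tau(XT^2)\le tJ/2 .
\end{equation}
The $(k,l)$ block of $T$ is $(u_k+u_l)^{-1}$ times a block of $\Pi W\Pi$, where $u=\max(u_k,u_l)$. By \eqref{eq:moment} and the triangle inequality,
\[
\limsup\,(\E\|T\|_p^p)^{1/p}\le C_p\log^2(1/t)\,\sqrt t\,\delta^{-3/4}=C_p\log^2(1/t)\,t^{3\eta/4}.
\]
Put $\epsilon=t^{\eta/4}$ and fix $p>\max(6,4/\eta)$. Then $\limsup\epsilon^{1-p}\,\E\|T\|_p^p\le t^2$ for small $t$.

Next we truncate the estimate. Let $b=d_B(X,B_0)^2$. Since $1-F=b-b^2/4$ and $b\le2$, we have
\[
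b\le2(1-F),\qquad\sqrt b\le\sqrt{1-F}+b/2 .
\]
Choose $S_0$ with $S_0S_0^*=B_0$ and $\|S_0-\sqrt X\|_2^2=b$. Clip its singular values at $\sqrt K$ to obtain $S$. Clipping is the metric projection onto a convex set that contains $\sqrt X$. Hence $E=S-\sqrt X$ satisfies $\|E\|_2^2\le b$ and $\|E\|\le2\sqrt K$. The matrix $A=SS^*=\min(B_0,K)$ has the form required in Lemma~\ref{lem:score}, and
\begin{equation}\label{eq:expand}
A-X=E\sqrt X+\sqrt XE^*+EE^* .
\end{equation}

We estimate $\E\,\tau(AT)$ in two ways. First, $\tau(XT)=0$, so \eqref{eq:expand} gives
\[
\tau(AT)\le2\sqrt{b\,\tau(XT^2)}+\tau(|T|EE^*)\le2\sqrt{(1-F)\,\tau(XT^2)}+\sqrt K\|T\|_p\,b+\tau(|T|EE^*).
\]
Apply $z\le\epsilon+\epsilon^{1-p}z^p$ to $z=\|T\|_p$ and to $z=|T|$. With \eqref{eq:Tvar} we get
\begin{equation}\label{eq:up}
\limsup\E\,\tau(AT)\le\sqrt{2tJR}+C\epsilon R+Ct^2 .
\end{equation}

Second, by \eqref{eq:score},
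\[
\E\,\tau(AT)=\frac{d^3}n\cdot\frac1{d^2}\sum_{\gamma_{ij}\neq0}\gamma_{ij}\Big(1+\frac{e_i-e_j}{x_i-x_j}\Big),\qquad e_i=a_i-x_i .
\]
Put $r_i=\E(EE^*)_{ii}$. Then $d^{-1}\sum r_i\le2R+o(1)$, and \eqref{eq:expand} gives $|e_i|\le2\sqrt{x_ir_i}+r_i$. Because neighboring bins are omitted, $\gamma_{ij}/|x_i-x_j|\le C(x_i+x_j)^{-2}$. The hard edge assumption gives
\[
\int\frac{\mu(\dd u')}{(u+u')^2}\le Cu^{-3/2},\qquad\int_\delta^K\frac{\mu(\dd u)}{u^2}\le C\delta^{-3/2}.
\]
By Cauchy--Schwarz, the terms containing $e_i$ contribute at most $Ct(\delta^{-3/4}\sqrt R+\delta^{-3/2}R)$ in the limit. Therefore
\begin{equation}\label{eq:down}
\liminf\E\,\tau(AT)\ge tJ-Ct^{3\eta/4}\big(\sqrt{tR}+R\big).
\end{equation}

If $R\le tJ$, all error terms in \eqref{eq:up} and \eqref{eq:down} are $o(tJ)$ as $t\to0$. So in every case $R\ge(1-o(1))\,tJ/2$. Insert \eqref{eq:J} and let $\eta\to0$. This completes the proof of Theorem~\ref{thm:rates}. \hfill$\square$

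\subsection{A detailed proof of Corollary \ref{cor:HS}}

The limiting Hilbert--Schmidt spectrum has moments
\[
\tau(x^{1/2})=\frac8{3\pi},\qquad\tau(x^{3/2})=\frac{64}{15\pi},\qquad\tau(x^2)=2 .
\]
Fix $\theta>0$ and put $h=\theta(\xi(y)-1)$, so that $\tau h=0$. By Lemma~\ref{lem:small},
\[
h=\theta\alpha(y-1)+O(\alpha)=\theta\sqrt\alpha\,s+O(\alpha)
\]
in operator norm. In particular $1+h\ge0$ for small $\alpha$. The same lemma and \eqref{eq:kernel} give
\[
\tau(\sqrt x\,h)=\theta\alpha\Big(\frac{64}{15\pi}-\frac8{3\pi}\Big)+O(\alpha^{3/2})=\frac{8\theta\alpha}{5\pi}+O(\alpha^{3/2}).
\]
Now use $\sqrt z=\frac1{2\pi}\int_0^\infty u^{-3/2}\log(1+uz)\,\dd u$ and multiplicativity of the (Fuglede--Kadison) determinant. With $k_u=ux/(1+ux)$,
\begin{align*}
\phi(x,1+h)&=\tau\sqrt x+\frac1{2\pi}\int_0^\infty u^{-3/2}\,\tau\log\big(1+k_u^{1/2}hk_u^{1/2}\big)\,\dd u\\
&=\tau\sqrt x+\frac12\tau(\sqrt x\,h)-\frac{\theta^2\alpha}{4\pi}\int_0^\infty u^{-3/2}(\tau k_u)^2\,\dd u+O(\alpha^{3/2}).
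\end{align*}
Here we used $\tau(k_usk_us)=(\tau k_u)^2$. The error terms are integrable because $\|k_u\|\le\min(1,4u)$.

The moments of $x$ are the Catalan numbers, so $k=\tau k_u$ satisfies $k=u(1-k)^2$. After integration by parts, the last integral is $4\int_0^1\sqrt k\,(1-k)\,\dd k=16/15$. Hence
\[
\phi(x,1+h)^2=\frac{64}{9\pi^2}\Big(1+\frac{3\theta-\theta^2}5\,\alpha\Big)+O(\alpha^{3/2}).
\]
The mean corresponds to $\theta=1$, and $\theta=3/2$ gives the lower bound on $\Phi$. \hfill$\square$

\section{Geometric interpretation of the optimum}

By \eqref{eq:cont}, $1-\Phi$ is the squared Bures distance from $x$ to the cone of positive functions of $y$. By \eqref{eq:kernel}, the mean $\xi(y)$ is the point of the same cone that is closest to $x$ in Hilbert--Schmidt distance. Corollary~\ref{cor:HS} shows that the two projections differ. Projecting $\sqrt x$ instead gives explicit bounds on $\Phi$.

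\begin{proposition}
Let $\mathcal A=\int\big(\int\sqrt u\,\pi_v(\dd u)\big)^2\nu(\dd v)$. Then $\mathcal A\le\Phi(\mu,\alpha)\le\sqrt{\mathcal A}$. In particular, $\Phi(\mu,\alpha)<1$ unless $\mu$ is a point mass.
\end{proposition}

\begin{proof}
Let $\tau(g(y))=1$. As in the previous section, H\"older's inequality gives
\[
\phi(x,g(y))^2\le\tau\big(\sqrt x\sqrt{g(y)}\big)\le\phi(x,g(y)).
\]
By \eqref{eq:kernel} and Cauchy--Schwarz, the supremum of the middle term is $\sqrt{\mathcal A}$. Each $\pi_v$ is equivalent to $\mu$, so Jensen's inequality gives $\mathcal A<1$ unless $\mu$ is a point mass.
\end{proof}

\section{Conclusion}

For invariant priors on high-dimensional states with eigenvalues $O(1/d)$, the optimal average fidelity has an exact limit, and this limit is the same for all tight measurements. It is attained without knowledge of the prior, by correcting the eigenvalues of the linear inversion estimate. The Bayesian mean applies a different correction. For the Hilbert--Schmidt prior this costs fidelity when data are scarce, while at high precision the mean with a rank-one 2-design is optimal to leading order among all non-adaptive schemes.

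These results are asymptotic, and we have not estimated the dimension at which they become accurate. They do not cover states of rank $o(d)$, or adaptive and collective measurements. It also remains to find the constant in the $\alpha^{-4/5}$ law for the Bures prior, and to decide whether the mean attains it.

\end{document}
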